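# Exact Stochastic Programming Reformulations of Two-Stage Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a two-stage stochastic linear complementarity problem (SLCP) can be solved, for all distributions of its data, by minimizing the expectation of one cost function. The cost may be nonsmooth and may involve any finite number of auxiliary first stage variables. We require only compact sublevel sets and a convex solution set. For strongly monotone problems with arbitrary random right-hand sides, we prove that such a reformulation exists if and only if, for each set of first stage indices, the corresponding principal submatrices of the second stage Schur complements have a common symmetrizer. In that case a strongly convex reformulation exists. For almost every fixed coefficient matrix, the criterion holds exactly when one of the two stages has a single variable. As an application, we show that a linear two-stage Cournot capacity game has a reformulation if and only if it is a weighted potential game with scenario-independent weights.

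## 1 Introduction

Let $\xi=(G,q_1,q_2)$ be random data with distribution $P$, where $q_1\in\mathbb R^n$, $q_2\in\mathbb R^m$ and

$$
G=\begin{pmatrix}A&B\\ N&M\end{pmatrix}\in\mathbb R^{(n+m)\times(n+m)}
$$

has a deterministic block $A\in\mathbb R^{n\times n}$. We study the problem of finding $x$ and $y(\cdot)$ such that

$$
\text{(SLCP)}\qquad
\begin{cases}
0\le x\perp Ax+\mathbb E_P[By(\xi)+q_1]\ge0,\\
0\le y(\xi)\perp My(\xi)+Nx+q_2\ge0\quad\text{for a.e. }\xi .
\end{cases}\tag{1.1}
$$

This is the model of Chen, Sun and Xu [7], except that we allow $q_1$ to be random. It belongs to the class of stochastic variational inequalities developed in [6, 18]. When $G$ is positive definite, (1.1) has a unique first stage solution $x(P)$. The distributionally robust problem (DRLCP) of [7] asks for an *ex post* solution in the sense of [1], that is, a point $x$ with $x(P)=x$ for all $P$ in an ambiguity set.

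In [7] these models serve two purposes: they describe optimal solutions of stochastic programs, and they describe equilibria of stochastic games. We ask whether the second use is really more general than the first. Given the SLCP, is there a stochastic program

$$
\min_{u\in\mathbb R^k}\ \mathbb E_P[L(u,\xi)]\tag{1.2}
$$

and a map $g$, both independent of $P$, such that $g(u)=x(P)$ for every optimal $u$? Equivalently, is there one program whose ex post optimal solutions, over any ambiguity set, yield solutions of the DRLCP?

The usual merit functions do not settle this, because they are nonlinear in $P$. Expected residual minimization [5, 6] has the form (1.2), but in general it has different solutions. Symmetry of the Jacobian is sufficient [9, Theorem 1.3.1], and is commonly used to recognize stochastic programs among games, as in [4]. However, auxiliary variables can overcome asymmetry. For a one-stage problem, least squares recovers the mean matrix and the mean right-hand side, and $g$ then solves the resulting LCP. For finitely many scenarios, least squares recovers their probabilities. The question is therefore about recourse under continuous distributions.

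In statistics, the least possible $k$ is called the elicitation complexity of $P\mapsto x(P)$; see Frongillo and Kash [13]. For smooth losses without auxiliary variables, symmetry conditions follow from Osband's principle [17, 11, 12]. Finocchiaro, Frongillo and Waggoner [10] bound $k$ from below for convex losses through the codimension of flats in level sets. Their bound cannot exceed $n$ here, since $n$ moment conditions suffice to keep $x(P)$ fixed. Jia [15] has recently shown, for central moments and identifiable reports, that $k$ can exceed the number of identifying equations by an unbounded amount. We know of no earlier result that decides, for complementarity problems with recourse, whether any finite $k$ suffices.

Our contributions are as follows.

- **(i)** We prove that a reformulation exists if and only if, for every set $I$ of first stage indices, a single matrix $S_I$ makes all the matrices $S_I(A-BU_J(M)N)_{II}$ symmetric positive definite (Theorem 4.1). Here $A-BU_J(M)N$ are the Schur complements of [7]. Necessity is proved with no smoothness assumption on $L$ or $g$, and it extends to mixed-integer convex programs.
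- **(ii)** We make the criterion explicit for a fixed matrix $G$ (Corollary 4.1). It almost always holds if $\min(n,m)=1$ and almost never otherwise. For $n,m\ge3$ and nondegenerate coupling, auxiliary variables never help: either $n$ variables suffice or no finite number does.
- **(iii)** We show that the equilibrium capacities of a linear Cournot game can be obtained from a stochastic program only when the game has a weighted potential (Theorem 5.1).

We write $\bar n=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and $e_j$ is the $j$th unit vector. Subscripts $I,J$ select components, rows and columns, and $\mathbb R^I$ is identified with a coordinate subspace. Positive definite matrices need not be symmetric. All distributions are Borel probability measures with compact support.

## 2 Structure of the two-stage SLCP and of its reformulations

**Assumption 2.1.** The matrix $G$ ranges over a nonempty compact set $\mathcal G$ of positive definite matrices with a common block $A$. The scenario set is $\Xi=\mathcal G\times\mathbb R^n\times\mathbb R^m$.

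This assumption is in force throughout. Choose $\kappa>0$ with $z^TGz\ge\kappa\|z\|^2$ for all $G\in\mathcal G$. For $J\subseteq\bar m$, let $U_J(M)$ be the $m\times m$ matrix with $(M_{JJ})^{-1}$ in the rows and columns $J$ and zeros elsewhere. Put

$$
\Gamma_J(G)=A-BU_J(M)N .
$$

By [7, Lemma 2.1], $z^T\Gamma_J(G)z\ge\kappa\|z\|^2$. The second stage has a unique solution $\bar y(x,\xi)$. It is continuous, and it equals $-U_J(M)(Nx+q_2)$ when its support is $J$. Hence

$$
\Phi(x,\xi)=Ax+B\bar y(x,\xi)+q_1
$$

is piecewise affine in $x$, with slopes among the $\Gamma_J(G)$, and is strongly monotone. The point $x(P)$ is the unique solution of $0\le x\perp\mathbb E_P\Phi(x,\xi)\ge0$.

We call $S$ a *common symmetrizer* of a set $\mathcal C$ of square matrices if $S\Gamma$ is symmetric positive definite for every $\Gamma\in\mathcal C$. We shall use the following observation.

**(O)** Let $\mathcal C$ be a convex set of nonsingular matrices. If $\Gamma T$ is symmetric for all $\Gamma\in\mathcal C$, then these products all have the same inertia. The same is true of products $S\Gamma$.

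Indeed, the products have constant rank and $\mathcal C$ is connected.

Our first lemma isolates a single kink of $\Phi$.

**Lemma 2.1.** *Let $G\in\mathcal G$, $J\subset\bar m$, $j\in\bar m\setminus J$ and $x^0,q_1\in\mathbb R^n$. There are vectors $b,\nu,v$ and scenarios $\xi_s=(G,q_1,q_2^0+se_j)$, $|s|\le\varepsilon$, such that $\Gamma_{J\cup\{j\}}(G)-\Gamma_J(G)=b\nu^T$ and, for all $x$ near $x^0$,*

$$
\Phi(x,\xi_s)=\Gamma_J(G)x+v+b\,\big(\nu^T(x-x^0)-s\big)_+ .\tag{2.1}
$$

*The vectors $q_2^0+se_j$ can be chosen arbitrarily close to $-Nx^0$.*

**Proof.** Let $J'=J\cup\{j\}$, write $U_J=U_J(M)$, and set $\rho^T=e_j^T(MU_J-\mathrm{Id})$. Take small vectors $y^0,w^0\ge0$ with supports $J$ and $\bar m\setminus J'$, and let $z^0=w^0-My^0$. Then $y^0=-U_Jz^0$ and $\rho^Tz^0=0$. For $z$ near $z^0$, the solution of $0\le y\perp My+z\ge0$ is

$$
y=-U_Jz+U_{J'}e_j\,(\rho^Tz)_+ .
$$

To check this, note that $My+z$ vanishes on $J$, while $y$ vanishes off $J'$. Moreover,

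$$
y_j=(U_{J'})_{jj}(\rho^Tz)_+,\qquad (My+z)_j=(-\rho^Tz)_+,\qquad (U_{J'})_{jj}>0 .
$$

The remaining inequalities hold by continuity.

When $\rho^Tz>0$ this solution equals $-U_{J'}z$, so $U_J-U_{J'}=U_{J'}e_j\rho^T$. Since $U_Je_j=0$ and $\rho_j=-1$, the lemma follows with $q_2^0=z^0-Nx^0$, $b=BU_{J'}e_j$ and $\nu=N^T\rho$. ∎

We call the segment $\{\xi_s\}$ a *hinge*. We now specify the admissible stochastic programs.

**Definition 2.1.** An *exact reformulation with $k$ variables* on a set of distributions is a pair of maps $L:\mathbb R^k\times\Xi\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^k\to\mathbb R^n$ with the following properties. For each $P$ in the set, $f_P(u)=\mathbb E_PL(u,\xi)$ is well defined in $\mathbb R\cup\{+\infty\}$, is not identically $+\infty$, and satisfies:

- **(R1)** $f_P$ has compact sublevel sets, and its set $\mathcal U(P)$ of minimizers is convex;
- **(R2)** $g(u)=x(P)$ for all $u\in\mathcal U(P)$.

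If no set is mentioned, all distributions on $\Xi$ are meant.

Condition (R1) covers closed convex programs with nonempty bounded solution sets. It also covers lower semicontinuous, level-bounded nonconvex programs with unique solutions. Constraints and any number of recourse variables can be absorbed into $L$, so $k$ counts only first stage variables.

**Remark 2.1.** As in [13], some restriction like (R1) is needed. Let $\Xi_0\subset\Xi$ be compact. By the Hahn–Mazurkiewicz theorem there is a weakly continuous map $u\mapsto P_u$ from $[0,1]$ onto the distributions on $\Xi_0$. Let $\{\phi_j\}$ be dense in the unit ball of $C(\Xi_0)$. Then $L(u,\xi)=\sum_j2^{-j}(\phi_j(\xi)-\mathbb E_{P_u}\phi_j)^2$ and $g(u)=x(P_u)$ satisfy every requirement on $\Xi_0$, with $k=1$, except convexity of $\mathcal U(P)$.

An *affine family* is a family of distributions $P_\theta=P_0+\sum_{i=1}^d\theta_i\delta_i$, where the $\delta_i$ are signed measures and $\theta$ ranges over a bounded open box $\Theta\subset\mathbb R^d$.

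**Lemma 2.2.** *Suppose an affine family has an exact reformulation with $k$ variables. Then $h(\theta)=-\min_uf_{P_\theta}(u)$ is a finite convex function, and $x(\theta)=x(P_\theta)$ satisfies:*

- **(F1)** *$x(\cdot)$ is constant on every segment on which $h$ is affine;*
- **(F2)** *for every $\theta\in\Theta$ and every subspace $E$ of dimension $k+1$, there is $v\in E\setminus\{0\}$ such that $h$ is affine on $[\theta-v,\theta+v]$.*

**Proof.** Write $f_\theta$ and $\mathcal U(\theta)$ for $f_{P_\theta}$ and $\mathcal U(P_\theta)$. Since $\Theta$ is open, for each $u$ the function $\theta\mapsto f_\theta(u)$ is either finite and affine or identically $+\infty$. Thus $h$ is finite and convex, hence continuous. If $h$ is affine on a segment, a point $u$ that is optimal at the midpoint is optimal on the whole segment. This gives (F1).

Next we show that $\mathcal U$ is upper semicontinuous. Let $\theta_j\to\theta$ and $u_j\in\mathcal U(\theta_j)$. Write $\theta_j=(1-\varepsilon_j)\theta+\varepsilon_j\theta_j'$, with $\varepsilon_j\downarrow0$ and $\theta_j'$ in a compact subset of $\Theta$. Then

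$$
-h(\theta_j)\ge(1-\varepsilon_j)f_\theta(u_j)-\varepsilon_jh(\theta_j'),
$$

so $\limsup f_\theta(u_j)\le\min f_\theta$. By (R1), $\{u_j\}$ is bounded and its cluster points lie in $\mathcal U(\theta)$.

On a small sphere in $E$, the map $\Delta(v)=\mathcal U(\theta+v)-\mathcal U(\theta-v)$ is odd and upper semicontinuous, with nonempty compact convex values in $\mathbb R^k$. Suppose it never contains $0$. Separation and a partition of unity give a continuous $a(v)$ with $a(v)^Tz>0$ for all $z\in\Delta(v)$. Then $a(v)-a(-v)$ is an odd continuous map from a $k$-sphere to $\mathbb R^k\setminus\{0\}$, contrary to the Borsuk–Ulam theorem. So some $u$ is optimal at both $\theta+v$ and $\theta-v$, and $h$ is affine between them. ∎

## 3 An obstruction to exact reformulation

### 3.1 Rigidity of the optimal value function

The idea is easiest to see when everything is smooth. The functions $L(u,\cdot)$ attached to optimal decisions form a manifold of dimension at most $k$, whose tangent spaces contain the components of $\Phi(x,\cdot)$. In the absence of a symmetrizer, one can move along this manifold so that the kink in (2.1) moves while the cost on the hinge does not change. The tangent space must then contain all derivatives of the hinge function with respect to the position of the kink, which is impossible.

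To argue without smoothness, we use partial conjugates, a classical device for functions with degenerate Hessians (compare [14]), and the following standard facts. Here $\mathcal H^{r-1}$ is Hausdorff measure on $\mathbb R^r$.

- **(B1)** The gradient of a convex function on an open convex subset of $\mathbb R^r$ is locally of bounded variation (BV). Its derivative is a symmetric positive semidefinite matrix of measures [8, Section 6.3]. The set of points of nondifferentiability is $\sigma$-finite for $\mathcal H^{r-1}$ [2].
- **(B2)** Let $Z$ be a BV map with approximate limit $\tilde Z$, and let $\tilde DZ$ be its derivative with the jump part removed. Then $\tilde DZ$ vanishes on sets that are $\sigma$-finite for $\mathcal H^{r-1}$, and on each level set of $\tilde Z$ [3, Proposition 3.92 and Remark 3.93]. If $\varphi$ is Lipschitz and $C^1$, then $\varphi\circ Z$ is locally BV and $\tilde D(\varphi\circ Z)=\nabla\varphi(\tilde Z)\tilde DZ$ [3, Theorem 3.96].

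**Proposition 3.1.** *Let $\Theta\subset\mathbb R^d$ be a bounded open box and let $\mathcal X\subset\mathbb R^n$ be open. Let $\psi_0,\dots,\psi_d:\mathcal X\to\mathbb R^n$ and $x(\cdot):\Theta\to\mathcal X$ be smooth. With $\psi=(\psi_1,\dots,\psi_d)$, suppose that*

$$
\psi_0(x(\theta))+\psi(x(\theta))\,\theta=0\qquad(\theta\in\Theta).\tag{3.1}
$$

*Let $\mathcal C$ be a convex set of nonsingular matrices containing all the matrices $\Gamma(\theta)=\nabla\psi_0(x(\theta))+\sum_i\theta_i\nabla\psi_i(x(\theta))$. Assume:*

- *(a) $\psi(x(\theta))$ has rank $n$ for every $\theta$;*
- *(b) there are a point $x^0$ and finitely many pairs $(b,\nu)$ of nonzero vectors such that the span of the matrices $b\nu^T$ contains $\mathcal C-\mathcal C$, and for each pair the maps $x\mapsto b\,(\nu^T(x-x^0))^j$, $j=0,\dots,k$, occur among $\psi_1,\dots,\psi_d$;*
- *(c) some convex function $h:\Theta\to\mathbb R$ satisfies (F1) and (F2).*

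*Then $\mathcal C$ has a common symmetrizer.*

**Proof.** Suppose that it has none. We find $c\ne0$ such that $c^Tx(\theta)$ is constant. This contradicts (a), because $\nabla x(\theta)=-\Gamma(\theta)^{-1}\psi(x(\theta))$.

*Step 1: choice of $c$.* Consider the convex cone

$$
\mathcal T=\{T:\ \Gamma T\text{ is symmetric positive semidefinite for all }\Gamma\in\mathcal C\}.
$$

If some $T\in\mathcal T$ were nonsingular, then $T^{-T}\Gamma=T^{-T}(\Gamma T)T^{-1}$ would show that $T^{-T}$ is a common symmetrizer. So we can take $T_0\in\mathcal T$ of maximal rank and $a_0\ne0$ with $T_0a_0=0$.

Fix $\Gamma_0\in\mathcal C$. For $T\in\mathcal T$, semidefiniteness of $\Gamma_0T_0$ and $\Gamma_0T$ gives $\ker(T_0+T)=\ker T_0\cap\ker T$. Hence $Ta_0=0$ by maximality. As $\Gamma_0T$ is symmetric, $c=\Gamma_0^Ta_0\ne0$ satisfies

$$
c^TT=0\qquad\text{for all }T\in\mathcal T.\tag{3.2}
$$

*Step 2: partial conjugates.* For $\alpha\subseteq\bar d$, write $\theta=(p,\eta)$, where $p=\theta_\alpha$ ranges over a box $\Theta_\alpha$. Define

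$$
W(t,\eta)=\sup_{p\in\Theta_\alpha}\{t^Tp-h(p,\eta)\},\qquad t\in\mathbb R^\alpha .
$$

This function is finite, and convex in $t$. Let $\Omega_\alpha$ be the set of $(t,\eta)$ for which the maximizers form a nonempty compact set.

The set $\Omega_\alpha$ is open, and on it the maximizers locally stay in a compact subset of $\Theta_\alpha$. To see this, enclose the maximizers in the interior of a compact box in $\Theta_\alpha$. The objective is strictly below its maximum on the boundary of that box, this persists under perturbation, and concavity excludes maximizers outside the box.

Since $h$ is affine on the set of maximizers, (F1) shows that

$$
X_\alpha(t,\eta):=x(p,\eta),\qquad p\text{ any maximizer},
$$

is well defined and continuous on $\Omega_\alpha$. If $|\alpha|>k$, then $\Omega_\alpha$ is empty: by (F2), a set of maximizers has no extreme point.

We prove by descending induction on $r=|\alpha|$ that $c^TX_\alpha$ is locally constant on $\Omega_\alpha$. Since $\Omega_\emptyset=\Theta$ and $X_\emptyset=x(\cdot)$, this will finish the proof.

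Fix $\alpha$ with $r\le k$. By the induction hypothesis, the values of the functions $c^TX_\beta$, $\beta\supsetneq\alpha$, form a countable set $\mathcal N$. Take an open box $O\times V$ with compact closure in $\Omega_\alpha$.

*Step 3: dependence on $\eta$.* We claim that, for each $t\in O$, the function $c^TX_\alpha(t,\cdot)$ is constant on $V$, and that its value lies in $\mathcal N$ unless $X_\alpha(t,\cdot)$ is itself constant on $V$.

It suffices to prove this on an open coordinate segment $\{\eta+\tau e_i:\tau\in\Lambda\}$ of $V$, where $i\notin\alpha$. The function

$$
w(\tau)=\min_p\{h(p,\eta+\tau e_i)-t^Tp\}
$$

is convex. The intervals $\Lambda_s=\operatorname{argmin}_{\tau\in\Lambda}\{w(\tau)-s\tau\}$, $s\in\mathbb R$, cover $\Lambda$. Each $\Lambda_s$ is the projection of the set of minimizers of $h-t^Tp-s\tau$ over $\Theta_\alpha\times\Lambda$. On that set $h$ is affine, so $X_\alpha(t,\cdot)$ is constant along $\Lambda_s$. This proves the claim when $w$ is affine.

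If $\Lambda_s$ is nonempty and compact, then so is the corresponding set of minimizers. By convexity, it is then the full set of minimizers when the coordinates in $\alpha\cup\{i\}$ range over $\Theta_{\alpha\cup\{i\}}$. Hence the value of $c^TX_\alpha$ along $\Lambda_s$ is a value of $c^TX_{\alpha\cup\{i\}}$ and belongs to $\mathcal N$.

Now suppose that $w$ is not affine. Every $s$ strictly between the infimum and supremum of its slopes gives a nonempty compact $\Lambda_s$, and at most two other values of $s$ give a nonempty $\Lambda_s$. The continuous function $c^TX_\alpha$ therefore takes countably many values on the segment. It is thus constant, with value in $\mathcal N$. This proves the claim.

If $r=0$, the induction step is complete. Otherwise, let $\chi(t)$ be the value of $c^TX_\alpha(t,\cdot)$ on $V$, and let $\mathcal A$ be the relatively closed set of $t\in O$ for which $X_\alpha(t,\cdot)$ is constant on $V$. It remains to show that $\chi$ is constant.

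*Step 4: differentiation in $t$.* Choose $\eta^0\in V$ and $\varepsilon>0$ with $\eta^i=\eta^0+\varepsilon e_i\in V$ for all $i\notin\alpha$. Put $W_i=W(\cdot,\eta^i)$ for $i=0$ and for $i\notin\alpha$. Collect the gradients $\nabla W_i$ in one bounded BV map $Z$ on $O$, and write $\tilde DZ=Z'\lambda$, where $\lambda=|\tilde DZ|$.

By (B1) and (B2), all the $W_i$ are differentiable at $\lambda$-almost every $t$. At such a point $\tilde Z=Z$, and $\nabla W_i(t)$ is the unique maximizer for $(t,\eta^i)$. From now on we consider only such points, and "a.e." refers to $\lambda$.

For a smooth function $F=\varphi(Z)$ of $Z$, put $F'=\nabla\varphi(Z)Z'$. For $Y\in\mathbb R^r$ put $\partial_YF=F'Y$, and write $\partial_j=\partial_{e_j}$. These operations obey the product and chain rules. By (B2), $\tilde DF=F'\lambda$, and

$$
F'=0\ \text{ a.e. on every Borel set on which $F$ takes countably many values.}\tag{3.3}
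$$

By (B1), each matrix $(\nabla W_i)'$ is symmetric positive semidefinite a.e.

Write $x=x(\nabla W_0(t),\eta^0)$, $\Gamma=\Gamma(\nabla W_0(t),\eta^0)$ and $Q=(\nabla W_0)'$. Let $\psi_\alpha$ be the $n\times r$ matrix with columns $\psi_i(x)$, $i\in\alpha$. Both $x$ and $\psi_\alpha$ are smooth functions of $Z$. Differentiating (3.1), and setting $T=-x'\psi_\alpha^T$, we get

$$
\Gamma x'=-\psi_\alpha Q,\qquad \Gamma T=\psi_\alpha Q\psi_\alpha^T .\tag{3.4}
$$

For $i\in\alpha$ put $\ell_i=e_i$, and for $i\notin\alpha$ put $\ell_i=-(\nabla W_i-\nabla W_0)/\varepsilon$. Each $\ell_i'$ is symmetric. For $t\in\mathcal A$, all the points $(\nabla W_i(t),\eta^i)$ give the same $x$. Subtracting the corresponding equations (3.1) yields

$$
\psi_i(x)=\psi_\alpha\ell_i\qquad\text{on }\mathcal A,\quad i\in\bar d.\tag{3.5}
$$

*Step 5: each matrix $b\nu^TT$ is symmetric a.e. on $\mathcal A$.* Fix a pair $(b,\nu)$. Put $\sigma=\nu^T(x-x^0)$ and $\zeta(\sigma)=(1,\sigma,\dots,\sigma^k)^T$. Let $K$ be the $(k+1)\times r$ matrix whose rows are the $\ell_i^T$ for the $k+1$ indices provided by (b). Its columns satisfy $\partial_lK_j=\partial_jK_l$. By (3.5),

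$$
K\psi_\alpha^Ta=(b^Ta)\,\zeta(\sigma)\qquad\text{on }\mathcal A,\quad a\in\mathbb R^n .
$$

In particular, $\zeta(\sigma)\in\operatorname{range}K$.

Fix $a\perp b$ and let $Y=\psi_\alpha^Ta$, so that $KY=0$ on $\mathcal A$. By (3.3) and the symmetry of the derivatives of $K$,

$$
\partial_YK_j=(\partial_jK)Y=-K\,\partial_jY\in\operatorname{range}K\qquad\text{a.e. on }\mathcal A.\tag{3.6}
$$

The set $\{t\in\mathcal A:\partial_Y\sigma\ne0\}$ is a finite union of Borel sets $\mathcal B$, on each of which a fixed list of columns of $K$ is a basis of its range. Let $\omega$ be the exterior product of these columns. On $\mathcal B$, a vector $z$ lies in $\operatorname{range}K$ exactly when $\omega\wedge z=0$. By (3.6), $\partial_Y\omega$ is a multiple of $\omega$ a.e. on $\mathcal B$.

Suppose that $\omega\wedge\zeta^{(j)}(\sigma)=0$ a.e. on $\mathcal B$, as is true for $j=0$. Then (3.3) gives, a.e. on $\mathcal B$,

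$$
0=\partial_Y\omega\wedge\zeta^{(j)}(\sigma)+(\partial_Y\sigma)\,\omega\wedge\zeta^{(j+1)}(\sigma)
=(\partial_Y\sigma)\,\omega\wedge\zeta^{(j+1)}(\sigma).
$$

By induction, $\operatorname{range}K$ contains $\zeta(\sigma),\dots,\zeta^{(k)}(\sigma)$ a.e. on $\mathcal B$. These vectors form a basis of $\mathbb R^{k+1}$, whereas $K$ has only $r\le k$ columns. Hence $\lambda(\mathcal B)=0$.

Thus $\nu^TTa=-\partial_Y\sigma=0$ a.e. on $\mathcal A$. Letting $a$ run through a basis of $b^\perp$, we find that $\nu^TT$ is a multiple of $b^T$. So $b\nu^TT$ is symmetric.

*Step 6: conclusion.* By (3.4), $\Gamma T$ is symmetric positive semidefinite. Step 5, condition (b) and observation (O) now give $T\in\mathcal T$ a.e. on $\mathcal A$. At these points, put $v=\Gamma^{-T}c$. By (3.2) and (3.4), $v^T\psi_\alpha Q\psi_\alpha^T=0$. Since $Q$ is semidefinite, $v^T\psi_\alpha Q=0$, that is, $\chi'=c^Tx'=0$.

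Outside $\mathcal A$, the function $\chi$ takes values in $\mathcal N$, so $\chi'=0$ a.e. there by (3.3). Finally, $\chi$ is continuous, so its derivative has no jump part. Hence $D\chi=0$, and $\chi$ is constant on $O$. ∎

### 3.2 Construction of the test distributions

We next realize the hypotheses of Proposition 3.1 within the SLCP. The construction is local in $x$ and does not require $q_1$ to vary.

**Theorem 3.1.** *Let $x^0\ge0$ have support $I\ne\emptyset$, and suppose that the matrices $\Gamma_J(G)_{II}$, $G\in\mathcal G$, $J\subseteq\bar m$, have no common symmetrizer. Let $\Xi_0\subseteq\Xi$ contain:*

- *(a) finitely many scenarios $\xi^i$ such that each $\Phi(\cdot,\xi^i)$ is affine near $x^0$, $\Phi_j(x^0,\xi^i)>0$ for $j\notin I$, and $0$ is an interior point of $\operatorname{conv}\{\Phi_I(x^0,\xi^i)\}\subset\mathbb R^I$;*
- *(b) for each $G\in\mathcal G$ and some $q_1$, all scenarios $(G,q_1,q_2)$ with $q_2$ near $-Nx^0$.*

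*Then for every $k$ there is an affine family $\{P_\theta\}$ on $\Xi_0$, with $0\in\Theta$ and $x(P_\theta)\to x^0$ as $\theta\to0$, that has no exact reformulation with $k$ variables on any open sub-box of $\Theta$.*

**Proof.** Let $\mathcal C=\operatorname{conv}\{\Gamma_J(G)_{II}\}$. It consists of positive definite matrices. Every $J$ is reached from $\emptyset$ by adding one index at a time, and $\Gamma_\emptyset(G)=A$ for all $G$. By Lemma 2.1, we can therefore choose finitely many hinges in $\Xi_0$ whose matrices $b_I\nu_I^T$ are nonzero and span a space containing $\mathcal C-\mathcal C$.

Let $P_0$ be a mixture, with positive weights, of the point masses at the $\xi^i$ and the uniform distributions on these hinges. Give the hinges small weights. By (a), the other weights can then be chosen so that

$$
\mathbb E_{P_0}\Phi_I(x^0,\xi)=0,\qquad \mathbb E_{P_0}\Phi_j(x^0,\xi)>0\quad(j\notin I).
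$$

We use two kinds of signed measures $\delta_i$. The first are the differences between the point masses at the $\xi^i$. For the second, take a hinge and $j\in\{0,\dots,k\}$. Choose $\varphi_j\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\varphi_j(s)=s^j$ near $0$, and place the measure $\varphi_j''(s)\,ds$ on the hinge. It has total mass zero, and

$$
\int(\sigma-s)_+\,\varphi_j''(s)\,ds=\varphi_j(\sigma).
$$

By (2.1), the integral of $\Phi_I(x,\cdot)$ against this measure is $b_I(\nu^T(x-x^0))^j$ for $x$ near $x^0$.

For small $\theta$, $P_\theta=P_0+\sum_i\theta_i\delta_i$ is a distribution. For $x\in\mathbb R^I$ near $x^0$, put $\psi_0(x)=\mathbb E_{P_0}\Phi_I(x,\xi)$ and $\psi_i(x)=\int\Phi_I(x,\cdot)\,d\delta_i$. These are polynomials in $x$. By (a), $\psi$ has rank $|I|$ near $x^0$.

The Jacobian of $\mathbb E_{P_\theta}\Phi_I$ is an average of slopes $\Gamma_J(G)_{II}$, so it belongs to $\mathcal C$. The implicit function theorem gives a smooth solution $x(\theta)\in\mathbb R^I$ of (3.1) with $x(0)=x^0$. For small $\theta$, its components in $I$ are positive, and so are the components of $\mathbb E_{P_\theta}\Phi(x(\theta),\xi)$ outside $I$. Hence $x(\theta)=x(P_\theta)$.

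An exact reformulation on a sub-box would supply condition (c) of Proposition 3.1 by Lemma 2.2. That proposition would give a common symmetrizer of $\mathcal C$, a contradiction. ∎

## 4 Characterization of the SLCPs that admit a reformulation

**Theorem 4.1.** *Under Assumption 2.1, the following assertions are equivalent.*

- *(i) The SLCP has an exact reformulation with finitely many variables.*
- *(ii) It has an exact reformulation with $n2^{n-1}$ variables in which $L(\cdot,\xi)$ is strongly convex and continuously differentiable.*
- *(iii) For every nonempty $I\subseteq\bar n$, the matrices $\Gamma_J(G)_{II}$, $G\in\mathcal G$, $J\subseteq\bar m$, have a common symmetrizer $S_I$.*

*If the matrices $\Gamma_J(G)$ have a diagonal common symmetrizer, there is a strongly convex reformulation with $n$ variables and $g(u)=u$.*

*If (iii) fails and the columns of the blocks $B$, $G\in\mathcal G$, together span $\mathbb R^n$, then for some deterministic $q_1$ there is no exact reformulation on the distributions with that $q_1$.*

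**Proof.** *(i) implies (iii).* Suppose that (iii) fails for $I$, and take $x^0\ge0$ with support $I$. If $Nx^0+q_2>0$, then $\Phi(x,\xi)=Ax+q_1$ near $x^0$. By varying $q_1$, we obtain scenarios as in Theorem 3.1(a). That theorem, with $\Xi_0=\Xi$, contradicts (i).

For the last assertion, use instead $q_2=-Nx^0-My$ with $y>0$. Then $\Phi(\cdot,\xi)$ is affine near $x^0$, and $\Phi(x^0,\xi)=Ax^0+q_1+By$. The vectors $(By)_I$ obtained in this way form a cone that spans $\mathbb R^I$. So the convex hull of finitely many of them has an interior point $v$. Choose $q_1$ with $(Ax^0+q_1)_I=-v$ and with its other components large. Theorem 3.1 then applies to the set of scenarios with this $q_1$.

*(iii) implies (ii).* On $\mathbb R^I$, the map $u\mapsto S_I\Phi_I(u,\xi)$ is continuous and piecewise affine, with symmetric positive definite slopes drawn from a compact set. It is therefore the gradient of the strongly convex function

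$$
L_I(u,\xi)=\int_0^1u^TS_I\Phi_I(su,\xi)\,ds .
$$

Let $F=\mathbb E_P\Phi(\cdot,\xi)$. The minimizer $x^I$ of $\mathbb E_PL_I$ is the unique zero of $F_I$ in $\mathbb R^I$. Put $x^\emptyset=0$.

Define $L=\sum_{I\ne\emptyset}L_I(u^I,\xi)$, with a separate block of variables $u^I\in\mathbb R^I$ for each $I$. There are $\sum_I|I|=n2^{n-1}$ variables, and the unique minimizer is $(x^I)_I$. We must recover $x(P)$ from these vectors without using $P$.

For $j\notin I$ and $z=x^{I\cup\{j\}}$, strong monotonicity gives

$$
-z_jF_j(x^I)=(z-x^I)^T(F(z)-F(x^I))\ge\kappa\|z-x^I\|^2 .
$$

Either $z=x^I$, in which case $z_j=F_j(x^I)=0$, or $z_j$ and $F_j(x^I)$ have strictly opposite signs. Consequently, $x^I=x(P)$ if and only if

$$
x^I\ge0\qquad\text{and}\qquad x_j^{I\cup\{j\}}\le0\quad\text{for all }j\notin I .
$$

The support of $x(P)$ passes this test. We let $g$ return the block of the first set $I$ that passes it, and $0$ if none does.

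The implication from (ii) to (i) is trivial. Finally, a diagonal common symmetrizer $S$ has positive diagonal entries. Minimizing $\mathbb E_PL_{\bar n}$ over $\mathbb R^n_+$ then amounts to $0\le x\perp SF(x)\ge0$, whose solution is $x(P)$. ∎

**Remark 4.1.** Integer variables do not help. Suppose that $L$ and $g$ also depend on an integer vector $z$. Assume that the overall minimum is attained, that (R2) holds for all overall minimizers, and that (R1) holds for each fixed $z$ with finite optimal value. On the family of Theorem 3.1, the set of $\theta$ for which a given $z$ is optimal is closed, because finite optimal values are concave in $\theta$ and hence continuous. By Baire's theorem, one $z$ is optimal on an open sub-box. Fixing it gives an exact reformulation there. Thus (iii) remains necessary.

For a single coefficient matrix, the criterion takes a concrete form.

**Corollary 4.1.** *Let $\mathcal G=\{G\}$.*

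- *(i) If $n=1$, an exact reformulation exists. If $m=1$, one exists if and only if $N_I(A_{II})^{-1}B_I\ne0$ for every $I$ with $B_I\ne0$ and $N_I\ne0$. This holds for Lebesgue almost every positive definite $G$.*
- *(ii) If $n,m\ge2$, then for Lebesgue almost every positive definite $G$ there is no exact reformulation.*
- *(iii) Let $n,m\ge3$. Suppose that $B$ has no zero entry, that no minor of $N$ of order two or three vanishes, and that $M$ is irreducible. Then an exact reformulation exists if and only if $\operatorname{diag}(S,D)\,G$ is symmetric for some positive diagonal $S$ and nonsingular diagonal $D$. In that case $n$ variables suffice.*

**Proof.** *Part (i).* If $n=1$, take $S=1$. Let $m=1$. The only slopes are $A$ and $A-BN/M$. By (O), we need a symmetric positive definite $\Sigma=S_IA_{II}$ such that $\Sigma(A_{II})^{-1}B_IN_I$ is symmetric. This is automatic if $B_I$ or $N_I$ vanishes. Otherwise $\Sigma$ must map $(A_{II})^{-1}B_I$ to a multiple of $N_I^T$. Such a $\Sigma$ exists exactly when these two vectors are not orthogonal.

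*Part (ii).* Let $|I|=|J|=2$, and suppose that $B_{IJ}$ has no zero column and $N_{JI}$ is nonsingular. Let $S_I$ be a common symmetrizer. For $j\in J$, symmetry of $S_I(\Gamma_{\{j\}}-A)_{II}$ says that $S_IB_{Ij}$ is a nonzero multiple of $N_{jI}^T$. Hence

$$
S_IB_{IJ}=N_{JI}^TD_J\tag{4.1}
$$

for a nonsingular diagonal $D_J$. Symmetry of

$$
S_I(\Gamma_J-A)_{II}=-N_{JI}^TD_J(M_{JJ})^{-1}N_{JI}
$$

then shows that $D_JM_{JJ}$ is symmetric.

Take $I=J=\{1,2\}$ and put $R=N_{JI}(A_{II})^{-1}B_{IJ}$. By (4.1), $D_JR=B_{IJ}^TS_I^T(A_{II})^{-1}B_{IJ}$, which is symmetric because $S_IA_{II}$ is. Therefore $R_{12}M_{21}=R_{21}M_{12}$. After clearing the denominator, this is a nontrivial polynomial equation in $G$.

*Part (iii).* Suppose that a reformulation exists. For each $I$ with $|I|=2$, the argument of Part (ii) applies to all pairs $J$. It gives a nonsingular diagonal $D^I$ such that $S_IB_{I\bar m}=N_{\bar mI}^TD^I$ and $D^IM$ is symmetric. Since $M$ is irreducible, $D^I$ is unique up to a scalar. Multiplying each $S_I$ by a nonzero scalar, we may assume that $D^I=D$ for all $I$.

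Let $\beta_i^T$ be the rows of $B$, and let $v_i=DNe_i$. Then $\operatorname{span}(\beta_i,\beta_j)=\operatorname{span}(v_i,v_j)$ whenever $i\ne j$. Any three of the $v_i$ are linearly independent. Intersecting two of these planes therefore gives $v_i=s_i\beta_i$ with $s_i\ne0$. It follows that $S_{\{i,j\}}=\operatorname{diag}(s_i,s_j)$.

Each $S_IA_{II}$ is symmetric and definite, so the $s_i$ have a common sign. After changing the signs of all $s_i$ and of $D$ if necessary, $S=\operatorname{diag}(s_i)$ is positive and $\operatorname{diag}(S,D)\,G$ is symmetric.

Conversely, suppose that $S$ and $D$ are as stated. Then $S\Gamma_J=SA-N^TDU_J(M)N$ is symmetric. So is $S^{1/2}\Gamma_JS^{-1/2}$, whose eigenvalues are those of $\Gamma_J$ and hence have positive real parts. Thus $S$ is a diagonal common symmetrizer, and Theorem 4.1 applies. ∎

We do not determine the least number of variables when condition (iii) of Theorem 4.1 holds without a diagonal symmetrizer.

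## 5 Two-stage capacity game

We apply the results to a variant of the capacity game in [7, Section 5], with differentiated products and convex capacity costs. Firm $i\in\bar n$ builds capacity $x_i\ge0$ at cost $\beta_ix_i+\frac12\gamma_ix_i^2$, where $\beta_i\ge0$ and $\gamma_i>0$. After the scenario $(\Pi,a)$ is revealed, it supplies $y_i\in[0,x_i]$ and earns

$$
y_i\Big(a_i-\tfrac12\Pi_{ii}y_i-\sum_{j\ne i}\Pi_{ij}y_j\Big).
$$

Here $a\in\mathbb R^n$ is arbitrary, and $\Pi$ ranges over a nonempty compact set $\mathcal S$ of positive definite matrices. Each firm chooses its capacity and production plan, taking the other firms' plans as given. With $A=\operatorname{diag}(\gamma_i)$, the equilibrium conditions are

$$
\begin{cases}
0\le x\perp Ax+\beta-\mathbb E_P[\mu]\ge0,\\
0\le y\perp\Pi y-a+\mu\ge0,\\
0\le\mu\perp x-y\ge0,
\end{cases}\tag{5.1}
$$

where the last two lines hold almost surely.

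For $x\ge0$, let $y$ solve the variational inequality for $\Pi y-a$ on $[0,x]$, and put $\mu=(a-\Pi y)_+$. The resulting first stage map is continuous and strongly monotone, so an equilibrium exists. Adding the monotonicity inequalities for the three lines of (5.1) shows that the capacity vector is unique. Definition 2.1 therefore applies to it.

**Theorem 5.1.** *The equilibrium capacities admit an exact reformulation with finitely many variables if and only if there is a positive diagonal matrix $S$ such that $S\Pi$ is symmetric for every $\Pi\in\mathcal S$. In that case $n$ variables suffice.*

**Proof.** Suppose that $S$ exists. As in the proof of Corollary 4.1(iii), each $S\Pi$ is positive definite. Consider the strongly convex program

$$
\min_{x\ge0}\ \tfrac12x^TSAx+\beta^TSx+\mathbb E_P\Big[\min_{0\le y\le x}\big(\tfrac12y^TS\Pi y-a^TSy\big)\Big].
$$

Every solution of (5.1) satisfies its optimality conditions, with multipliers $S\mu$. So this program is an exact reformulation.

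For the converse, consider (1.1) with recourse variable $\mu$ and data

$$
G=\begin{pmatrix}A&-\mathrm{Id}\\ \mathrm{Id}&\Pi^{-1}\end{pmatrix},\qquad q_1=\beta,\qquad q_2=-\Pi^{-1}a .
$$

Assumption 2.1 holds. A solution of this SLCP solves (5.1) whenever $y:=\Pi^{-1}(a-\mu)$ is nonnegative.

Fix $x^0>0$. Let $\Xi_0$ consist of the following scenarios:

- those with $\|\Pi^{-1}a-x^0\|\le\varepsilon$, for all $\Pi\in\mathcal S$;
- for one $\Pi$, those with $a=\Pi x^0+\mu^i$, where the finitely many vectors $\mu^i>0$ contain $Ax^0+\beta$ in the interior of their convex hull.

Let $\varepsilon$ be small and let $x$ be near $x^0$. In scenarios of the first kind $\mu$ is small, so $y$ is near $x^0$. In those of the second kind $y=x$. Thus $y>0$ throughout $\Xi_0$, and the SLCP and the game have the same first stage solution whenever the SLCP solution is near $x^0$.

The set $\Xi_0$ satisfies conditions (a) and (b) of Theorem 3.1 with $I=\bar n$. Hence, if the game has an exact reformulation, the matrices $\Gamma_J=A+U_J(\Pi^{-1})$ have a common symmetrizer $S$. Taking $J=\emptyset$ and $J=\{i\}$ shows that $Se_ie_i^T$ is symmetric for every $i$, so $S$ is diagonal. It is positive because $SA$ is positive definite. Taking $J=\bar n$ shows that $S\Pi$ is symmetric. ∎

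The condition in Theorem 5.1 says that the game has a weighted potential in the sense of Monderer and Shapley [16], with the same weights in every scenario. It holds for a homogeneous product, as in [7], since $\Pi$ is then symmetric.

For a differentiated duopoly with positive cross effects, it holds exactly when $\Pi_{12}/\Pi_{21}$ is the same in all scenarios. For three firms and a single matrix $\Pi$ with positive entries, it holds exactly when $\Pi_{12}\Pi_{23}\Pi_{31}=\Pi_{21}\Pi_{32}\Pi_{13}$. An arbitrarily small violation of either condition rules out every exact reformulation, whatever the number of first stage variables.
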